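# Safe Screening for OSCAR and OWL Regression in Nearly Linear Total Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered Weighted $L_1$ (OWL) regression selects and groups features when their number $d$ far exceeds the sample size $n$. Bao, Gu and Huang (2020) state that their safe screening rule removes every inactive feature after finitely many iterations. However, they do not bound the work, and we show that their rule can stall. In this paper, we give a safe screening algorithm for arbitrary OWL weights whose total expected cost is $nd+n^{O(1)}$, up to logarithmic factors. The bound involves no condition number, and the margin of a feature enters only through its logarithm. When $d$ exceeds a fixed power of $n$, it saves a factor $n$ over cutting-plane methods and is optimal up to logarithms. For random or randomly perturbed designs, no margin is needed: at the same cost, the problem is reduced exactly to a quadratic program whose size does not depend on $d$.

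## 1 Introduction

OWL regression, also called SLOPE (Zeng & Figueiredo, 2014; Bogdan et al., 2015), penalizes each coefficient according to its rank. It contains Lasso, $L_\infty$ regularization and OSCAR (Bondell & Reich, 2008). A proximal gradient iteration costs $\Theta(nd)$ on dense data, and the number of iterations depends on the conditioning of the design.

Safe screening lowers this cost by discarding features whose coefficients are provably zero. It was introduced by El Ghaoui et al. (2012) and tied to the duality gap by Fercoq et al. (2015). Bao et al. (2020) gave the first rule for OWL, together with a finite identification statement, their Property 5. Elvira & Herzet (2023) found stronger safe tests, and Larsson et al. (2020) gave a heuristic rule. The safe tests are cheap, but they are guaranteed to succeed only once the gap is small. The real cost of identification is the cost of reaching that gap.

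**Table 1.** Total cost of certifying all variables of margin at least $\gamma$. The two middle rows result from combining the cited tools.

| Method | Total cost |
|---|---|
| Bao et al. (2020) | no bound; can stall |
| Elvira–Herzet test with proximal gradient | $nd\cdot\mathrm{poly}(1/\gamma)$, times data-dependent factors |
| Elvira–Herzet test with cutting planes (Lee et al., 2015) | $\tilde O(n^2d+n^{O(1)})$ |
| This paper | $\tilde O(nd+n^{O(1)})$ |
| Lower bound | $\Omega(nd)$ |

To our knowledge, the third row of Table 1 is the best earlier bound for $d\gg n$ that is logarithmic in the margin. Nearly linear time is known for tall linear programs and $\ell_1$ regression (van den Brand et al., 2020; 2021), where each constraint or term involves a single row. The OWL dual has exponentially many linear constraints, and its compact formulation (Goemans, 2015) has about $d\log d$ variables, so it is not tall. The problem also differs from regression with an ordered norm as the loss (Song et al., 2019), which involves one sorted sum. Here $d$ sorted sums must each satisfy a hard constraint, with slacks of very different sizes.

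We address this with a multiscale description of the dual constraints, which tells us how accurately each feature must be known. We then construct a bounded convex potential whose curvature pays for every update of this description. Along a path defined by the potential, an average feature is read only polylogarithmically often once $d$ exceeds a fixed power of $n$. Theorem 1 states the resulting guarantees.

The multiscale description, the potential and their analysis are our contribution. Detecting large changes by sketches on a dyadic schedule comes from van den Brand et al., and the final test is that of Elvira and Herzet. Removing degeneracy by perturbation is standard in smoothed analysis (Spielman & Teng, 2004).

## 2 Preliminary

### 2.1 OWL Regression and Its Dual

Let $X=[x_1,\dots,x_d]\in\mathbb R^{n\times d}$ with $n\ge2$, and let $\lambda_1\ge\dots\ge\lambda_d\ge0$ with $\lambda_1>0$. The problem is
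$$\min_\beta P(\beta)=\tfrac12\|y-X\beta\|^2+\Omega_\lambda(\beta),\qquad \Omega_\lambda(\beta)=\sum_k\lambda_k|\beta|_{[k]}.$$
Brackets denote decreasing order, with entry $d+1$ equal to zero. A variable is *inactive* if it vanishes in every minimizer.

Put $\Lambda_k=\lambda_1+\dots+\lambda_k$, and let $T_k(\theta)$ be the sum of the $k$ largest values $|x_i^\top\theta|$. The dual problem is
$$\max_\theta D(\theta)=-\tfrac12\|\theta\|^2-\theta^\top y\quad\text{s.t.}\quad T_k(\theta)\le\Lambda_k\ \ (1\le k\le d).$$
Its solution is $\theta^*=X\beta^*-y$ for every minimizer $\beta^*$. For feasible $\theta$, the gap $G=P(\beta)-D(\theta)$ satisfies $\|\theta-\theta^*\|\le\sqrt{2G}$ (Bao et al., 2020, Corollary 1).

By rescaling, assume $\|x_i\|\le1$ and $\|y\|\le1$, so that $\|\theta^*\|\le1$. Assume $\lambda_1\le d$, since otherwise $\beta^*=0$. We count exact arithmetic operations. For a target gap $\varepsilon\in(0,1)$, $\tilde O$ hides fixed powers of $\log(nd^2/(\varepsilon\lambda_1))$.

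Call a nonzero $b\in\{0,\pm1\}^d$ *tight* if $-b^\top X^\top\theta^*=\Lambda_{\|b\|_1}$. For a minimizer $\beta^*$, let $m_k=|\beta^*|_{[k]}-|\beta^*|_{[k+1]}$, and let $b^k$ be the sign vector of its $k$ largest entries in magnitude. Summing over $m_k>0$,
$$\beta^*=\sum_k m_kb^k,\qquad \Omega_\lambda(\beta^*)=\sum_km_k\Lambda_k. \tag{1}$$
A zero gap means $\Omega_\lambda(\beta^*)=-\theta^{*\top}X\beta^*$, so these $b^k$ are tight. Conversely, a nonnegative combination $\beta$ of tight vectors with $X\beta=y+\theta^*$ has $P(\beta)\le D(\theta^*)$ and is a minimizer.

### 2.2 Search and Optimization Subroutines

The first subroutine is a standard heavy-hitter search built on the sketch of Alon et al. (1999).

**Lemma 1.** Vectors $v_1,\dots,v_m\in\mathbb R^n$ can be stored, at cost $\tilde O(n)$ per insertion or replacement, so that all $j$ with $|v_j^\top\delta|>1$ are listed in time
$$\tilde O\Big(n\Big(1+\sum_j\min\{1,(v_j^\top\delta)^2\}\Big)\Big).$$
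For any fixed sequence of $q$ operations this holds with probability $1-p$, with hidden powers of $\log(mq/p)$.

*Proof.* Draw $k=\Theta(\log(mq/p))$ random sign vectors $\xi$. Each subtree of a balanced tree on the indices stores its $k$ sums $\sum_j\xi_jv_j$. Enter a subtree if one of these has inner product with $\delta$ larger than $1$ in magnitude.

A subtree containing a wanted index is missed with probability at most $2^{-k}$. By Hoeffding's inequality, a subtree with $\sum_j(v_j^\top\delta)^2\le1/k$ is entered with probability at most $2ke^{-k/2}$. At each depth, at most $k\sum_j\min\{1,(v_j^\top\delta)^2\}$ subtrees have a larger sum. ∎

We also use Theorems 14 and 15 of Lee et al. (2018). Let a convex set in $\mathbb R^m$ lie between known concentric balls of radii $r_0$ and $1$. Suppose an oracle certifies that each query is within $(\zeta r_0/m)^{C}$ of the set or of its complement, where $C$ is an absolute constant. Then, with probability $1-\zeta$, one can find a point within $\zeta$ of the set that minimizes a given unit linear function up to $\zeta$. In expectation this takes $m^2$ calls and $m^3$ operations, times $\mathrm{polylog}(m/(\zeta r_0))$.

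Our oracle will be too coarse for thin sets, so we add rounding by barycentric spanners (Awerbuch & Kleinberg, 2008).

**Lemma 2.** Let a compact convex $B\subset\mathbb R^m$ lie between the balls of radii $r_0$ and $20$ about the origin. There is $\alpha=1/\mathrm{poly}(m,\log(20/r_0),1/p)$ with the following property. Given an oracle that accepts on $(1-\alpha)B$ and rejects outside $(1+\alpha)B$, one can find, with probability $1-p$, a point of $B$ that minimizes a unit linear function up to $1$. In expectation this takes $m^4$ calls and $m^{O(1)}$ operations, times $\mathrm{polylog}(m/(pr_0))$.

*Proof.* Keep a basis $v_1,\dots,v_m\in B$, initially $r_0e_1,\dots,r_0e_m$, and work in its coordinates. The set $B'=B\cap[-4,4]^m$ contains the standard simplex, and hence a known ball of radius $1/(2m)$. Inside the cube, accepted points are within $4\alpha\sqrt m$ of $B'$, and rejected points are within $8\alpha\sqrt m$ of its complement.

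Apply the cited result with an inverse polynomial $\zeta$, and shrink the output slightly toward the center of that ball so that it lies in $B'$. This optimizes over $B'$, up to $1$, any linear function with coefficients at most $20$.

Do so for each coordinate and its negative. If an output has $i$th coordinate at least $2$ in magnitude, replace $v_i$ by it. The determinant at least doubles in magnitude, so this happens at most $m\log_2(20/r_0)$ times. Otherwise $B'\subset[-3,3]^m$. Then $B=B'$ by convexity, and we optimize the given function. ∎

## 3 Screening Rule

In this section, we first describe what a small gap certifies. We then show how to check dual feasibility while reading few features.

### 3.1 Screening Test and Reduced Problem

The *margin* of variable $j$ is
$$\gamma_j=\min_{S\ni j}\Big(\Lambda_{|S|}-\sum_{i\in S}|x_i^\top\theta^*|\Big).$$
It vanishes exactly when some tight vector has $b_j\ne0$. Following Elvira & Herzet (2023), we discard $j$ if
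$$\sum_{i\in S}\big(|x_i^\top\theta|+\sqrt{2G}\big)<\Lambda_{|S|}\quad\text{for all }S\ni j. \tag{2}$$
For each size, the worst $S$ consists of $j$ and the largest other terms. Sorting and running minima therefore evaluate (2) for all $j$ in time $O(nd+d\log d)$.

**Property 1.** Test (2) discards only inactive variables, and it discards $j$ whenever $2d\sqrt{2G}<\gamma_j$. For all $X,\lambda$ and almost every $y$, every inactive variable has positive margin.

*Proof.* Each term of (2) lies between $|x_i^\top\theta^*|$ and $|x_i^\top\theta^*|+2\sqrt{2G}$. With (1), this gives the first sentence.

Fix one of the finitely many possible families of tight vectors, and a $j$ in the support of one of them. Let $\mathcal C$ be the cone they generate and $V=\mathrm{span}\,X\mathcal C$. The two convex sets $X\{\beta\in\mathcal C:\pm\beta_j>0\}$ have dense union in $X\mathcal C$. The remainder $E$ of $X\mathcal C$ lies in their boundaries, so it is null in $V$. If $j$ is inactive, then $y+\theta^*\in E$. Tightness confines $\theta^*$ to a fixed translate of $V^\perp$, so $y$ lies in a null set. ∎

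**Remark 1.** The rule of Bao et al. compares an upper bound on $|x_j^\top\theta^*|$ with $\lambda_m$, where $m$ variables survive. Before rescaling, take $X=I_3$, $\lambda=(4,3,1)$ and $y=(5,1.5,1.5)$. Then $\beta^*=(1,0,0)$ and $\theta^*=-(4,1.5,1.5)$. Both inactive variables have margin $1$, but $1.5>\lambda_3$, so neither is ever removed. Their Property 5 therefore fails as stated.

Their rule also never removes a variable of margin zero. While the support $S$ of a tight vector survives, each $j\in S$ has $|x_j^\top\theta^*|\ge\Lambda_{|S|}-\Lambda_{|S|-1}\ge\lambda_m$.

To handle variables of tiny or zero margin, we also merge features, using the cluster structure of OWL (see Schneider & Tardivel, 2022). Let $\theta$ be feasible with $\|\theta\|\le1$ and $\|\theta-\theta^*\|\le\Delta$. Write $\zeta_i=|x_i^\top\theta|$, and put
$$\mathcal K=\{k:T_k(\theta)\ge\Lambda_k-d\Delta\},$$
$$S_k=\{i:\zeta_i>\zeta_{[k+1]}+2\Delta\},\qquad U_k=\{i\notin S_k:\zeta_i\ge\zeta_{[k]}-2\Delta\}.$$
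The *reduced problem* is
$$\min\ \tfrac12\Big\|y-X\sum_{k\in\mathcal K}\beta^k\Big\|^2+\sum_{k\in\mathcal K}\Lambda_km_k\quad\text{s.t.}\quad\|\beta^k\|_\infty\le m_k,\ \ \|\beta^k\|_1\le km_k, \tag{3}$$
where $\beta_i^k=-m_k\,\mathrm{sign}(x_i^\top\theta)$ on $S_k$ and $\beta^k_i=0$ outside $S_k\cup U_k$. This is a convex quadratic program with $O(\sum_{k\in\mathcal K}(1+|U_k|))$ variables and constraints. Its merged columns are signed prefix sums, computed in time $O(nd+d\log d)$.

**Property 2.** Problem (3) has optimal value $\min P$, and its objective is at least $P(\sum_k\beta^k)$. The sums $\sum_k\beta^k$ of its solutions are exactly the minimizers of $P$.

*Proof.* The constraints give $\Omega_\lambda(\beta^k)\le\Lambda_km_k$. A tight vector of size $k$ is supported on $k$ largest entries of $|X^\top\theta^*|$, with signs opposite to those of the nonzero entries, and $T_k(\theta^*)=\Lambda_k$. Entries and order statistics move by at most $\Delta$ between $\theta^*$ and $\theta$. Hence $k\in\mathcal K$, the support lies between $S_k$ and $S_k\cup U_k$, and the signs on $S_k$ are as prescribed. So (1) is feasible for (3), with objective $P(\beta^*)$. ∎

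**Property 3.** Each of the following holds with probability at least $1-p$, simultaneously for all $y$ and all $\theta$ as above.

(a) Let $0<\sigma\le1$, and replace the weights by $\hat\lambda_k=\lambda_k+\sigma(2(d-k)+\omega_k)$, with independent $\omega_k$ uniform on $[1,2]$. If $\Delta\le p\sigma^2/(48d^4)$, then $|\mathcal K|<2n$ and $U_k=\emptyset$ for $k\in\mathcal K$.

(b) Fix $\lambda$. Let the $x_i$ be independent random vectors in the unit ball, such that $x_i^\top e$ has density at most $A$ for every unit vector $e$. Put $A'=4dA/\lambda_1$. If $\Delta\le p/(480d^6A'^2)$, then $|\mathcal K|<2n$ and $|U_k|\le2n$ for $k\in\mathcal K$.

*Proof.* Every subset of the unit ball contains a $\Delta$-net of size at most $(3/\Delta)^n$. If $k\in\mathcal K$, then $|T_k-\Lambda_k|\le2d\Delta$ at the net point nearest to $\theta$.

(a) Given $\omega_1,\dots,\omega_{k-1}$, the sum $\hat\Lambda_k$ is uniform on an interval of length $\sigma$. So $|\mathcal K|\ge2n$ occurs with probability at most
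$$(3/\Delta)^nd^{2n}(4d\Delta/\sigma)^{2n}=(48d^4\Delta/\sigma^2)^n\le p.$$
For $k\in\mathcal K$, feasibility gives $\zeta_{[k]}\ge\hat\lambda_k-d\Delta$ and $\zeta_{[k+1]}\le\hat\lambda_{k+1}+d\Delta$, where $\hat\lambda_{d+1}=0$. The difference is at least $\sigma-2d\Delta>2\Delta$, so $U_k$ is empty.

(b) Since $A\ge1/2$, we have $d\Delta\le\lambda_1/2$. Thus $\mathcal K\ne\emptyset$ forces $\|\theta\|\ge\lambda_1/(2d)$, and we take the net inside this shell. At a net point, the $\zeta_i$ are independent with densities at most $A'$.

Fix ranks $k_1<\dots<k_{2n}$ and the indices $i_1,\dots,i_{2n}$ that occupy them, in at most $d^{4n}$ ways. Condition on the other columns. Then $T_{k_l}$ is a constant plus $\zeta_{i_1}+\dots+\zeta_{i_l}$, so each $\zeta_{i_l}$ in turn must fall in an interval of length $4d\Delta$. Hence $|\mathcal K|\ge2n$ occurs with probability at most $(48d^6A'^2\Delta)^n$.

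If $|U_k|>2n$, then $2n+1$ of the $\zeta_i$ are within $6\Delta$ of one another at a net point. This has probability at most $(3/\Delta)^nd^{2n+1}(12\Delta A')^{2n}\le(432d^3A'^2\Delta)^n$. The two bounds sum to at most $p$. ∎

### 3.2 Multiscale Bounds for the Dual Constraints

Fix weights $\hat\lambda$ with $\hat\lambda_1\le2d$ and $\hat\lambda_1-\hat\lambda_2\ge\sigma$, where $0<\sigma\le1$. Let $K$ be their dual feasible set intersected with the unit ball.

Let $a_1,\dots,a_{2d}$ be the vectors $\pm x_i$, and write $z_i=a_i^\top\theta$. Let $\mu_1,\dots,\mu_{2d}$ be the numbers $\pm(\hat\lambda_1-\sigma),\pm\hat\lambda_2,\dots,\pm\hat\lambda_d$. Define the slack
$$s(t,\theta)=\sigma+\sum_k(\mu_k-t)_+-\sum_i(z_i-t)_+ .$$
It is concave in $\theta$, and $s(t,0)\ge\sigma$ by Jensen's inequality.

For $\|\theta\|\le1$, we have $\theta\in K$ exactly when $s(t,\theta)\ge0$ for all real $t$. This is the classical majorization criterion. It follows from the identities $\sum_i(z_i-t)_+=\max_k(\mathrm{top}_k(z)-kt)$ and $\mathrm{top}_k(z)=\min_t(kt+\sum_i(z_i-t)_+)$, where $\mathrm{top}_k$ sums the $k$ largest entries.

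It suffices to check $t=\mu_k$. Indeed, $s$ is concave in $t$ between consecutive $\mu_k$, nonincreasing before the first, and nondecreasing after the last.

**Nodes.** For levels $\ell=0,\dots,L$, put $h_\ell=4d\,2^{-\ell}$. A *node* $v$ of level $\ell$ is a point $t_v\in h_\ell\mathbb Z$ within $9h_\ell$ of some $\mu_k$. It has width $h_v=h_\ell$, window $W_v=[t_v-4h_v,t_v+4h_v]$ and mass
$$N_v=\sum_{j\ge0}4^{-j}\,\#\{k:|\mu_k-t_v|\le9\cdot2^jh_v\}.$$
The *parents* of a node $w$ are the one or two nodes of the previous level within $h_w$ of $t_w$. The *root* is the level-0 node at $t=0$.

We have $1\le N_v\le3d$. Comparing the intervals in the sum gives $N_w\le N_v\le16N_w$ when $v$ is a parent of $w$. Each $\mu_k$ contributes $O(1)$ mass per level, so $Z:=\sum_vN_v=O(dL)$.

With $\xi$ uniform on $[-4,4]$, define
$$H_v(x)=\mathbb E(x-t_v-h_v\xi)_+,\qquad s_v=\sigma+\sum_kH_v(\mu_k)-\sum_iH_v(z_i),\qquad u_v=\frac{s_v}{N_vh_v}.$$
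Thus $s_v$ is the average slack over $W_v$. We have $0\le H_v'\le1$, and $H_v''$ equals $1/(8h_v)$ on $W_v$ and zero elsewhere. At level 0, $s_v\le7d^2$ and $N_v\ge2d/3$, so $u_v\le3$ on the unit ball.

**Property 4.** For any $\theta$ in the unit ball:

(a) If $w$ has positive level and all its parents have $u_v\ge6$, then $u_w\ge9$.

(b) If all level-$L$ nodes within $h_L$ of $\mu_k$ have $u_v\ge6$, then $s(\mu_k,\theta)\ge0$.

(c) If $\theta\in K$ and $u_v\le8$, then at most $45N_v$ of the $z_i$ lie within $3.5h_v$ of $t_v$.

*Proof.* (a) Let $h=h_w$, and let $\bar H$ be the average of $H_v$ over the parents. The law of $2h\xi$ is that of $h\xi\pm4h$ with an independent sign. Hence $\bar H(x)=\mathbb EH_w(x-\nu)$ for a mean-zero $\nu$ with $|\nu|\le5h$. So $0\le\bar H-H_w\le2.5h$, and the difference vanishes for $|x-t_w|\ge9h$. The average of $s_v$ over the parents is at least $12hN_w$. Therefore $s_w\ge12hN_w-2.5hN_w$.

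(b) Average over the adjacent level-$L$ nodes so that the mean position is $\mu_k$. As in (a), the averaged function exceeds $(x-\mu_k)_+$ by between $0$ and $2.5h_L$, and only within $5h_L$ of $\mu_k$. The number $N$ of the $\mu$'s in that range is at most the mass of either node. Hence $s(\mu_k,\theta)\ge6Nh_L-2.5Nh_L$.

(c) Let $\Phi(x)$ be the average of $(x-t)_+$ over the two endpoints $t$ of $W_v$, minus $H_v(x)$. Then $\Phi(t_v+xh_v)=h_v(1-x^2/16)_+$. The slack is nonnegative at both endpoints, so
$$\sum_i\Phi(z_i)\le s_v+\sum_k\Phi(\mu_k)\le9N_vh_v.$$
Each $z_i$ within $3.5h_v$ of $t_v$ contributes at least $h_v/5$. ∎

**The potential.** With $\varphi(u)=(9-u)_+^2$, define
$$\psi(\theta)=\frac1{81Z}\sum_vN_v\,\varphi(u_v(\theta)).$$
It is even, and $0\le\psi\le1$ on $K$. Since $\sqrt\psi$ is a weighted Euclidean norm of nonnegative convex functions, both $\sqrt\psi$ and $\psi$ are convex.

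The *Jensen gap* of a function $f$ at $x,x'$ is $f(x)+f(x')-2f(\frac{x+x'}2)$. For $\theta,\theta'\in K$, let $J_v\ge0$ be the Jensen gap of $N_v\varphi(u_v(\cdot))$. Put $J(\theta,\theta')=\sum_vJ_v$, which is $81Z$ times the Jensen gap of $\psi$. Write $z_i'$ and $u_v'$ for the values at $\theta'$, and $\delta_i=z_i'-z_i$.

**Property 5.** If $\theta,\theta'\in K$ and $u_v\le8$, then:

(a) $N_v\min\{1,(u_v-u_v')^2\}\le4J_v$;

(b) $\sum_{i:\,|z_i-t_v|\le3.5h_v}\min\{1,(\delta_i/h_v)^2\}=O(J_v)$;

(c) $J_v\ge1/4$ if $W_v$ lies between $z_i$ and $z_i'$ for some $i$.

*Proof.* If a convex function has second derivative at least $m$ on a subinterval of length $l$ of a segment, its Jensen gap at the endpoints is at least $ml^2/4$.

Let $\Gamma$ be the sum over $i$ of the Jensen gaps of $H_v$ at $z_i,z_i'$, and let $\bar u=(u_v+u_v')/2$. At the midpoint of $\theta$ and $\theta'$, the value of $u_v$ is $\bar u+\Gamma/(2N_vh_v)$. The Jensen gap of $\varphi$ at $u_v,u_v'$ is at least $\frac12\min\{1,(u_v-u_v')^2\}$. If $|u_v-u_v'|\le1$, then $\bar u\le8.5$, and $\varphi'\le-1/2$ on $[\bar u,\bar u+1/4]$. Together these give
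$$J_v\ge\frac{N_v}4\min\Big\{1,\ (u_v-u_v')^2+\frac{\Gamma}{N_vh_v}\Big\},$$
which proves (a).

For an index in (b), the segment from $z_i$ to $z_i'$ overlaps $W_v$ in length at least $\min\{|\delta_i|,h_v/2\}$. It therefore adds at least $\frac{h_v}{128}\min\{1,(\delta_i/h_v)^2\}$ to $\Gamma$. The sum in (b) is also at most $45N_v$ by Property 4(c), which proves (b). In case (c), $\Gamma\ge2h_v$. ∎

### 3.3 Lazy Strategy for Tracking the Constraints

Fix an integer $R$ and put $c=10^{-5}R^{-2}$. Both $R$ and $L$ will be $\tilde O(1)$.

A *state of depth $r\le R$ at $\theta$* consists of estimates $\tilde z_i\in[-1,1]$ and a set of *open* nodes containing all of level 0. The other nodes are *closed*. Index $i$ is *near* $v$ if $|\tilde z_i-t_v|\le3h_v$. We require:

- **(I1)** $u_v\le7+r/R$ for open $v$, and $u_v\ge7-r/R$ for closed $v$.
- **(I2)** $|\tilde z_i-z_i|\le rch_v$ whenever $i$ is near an open node $v$.

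If $\theta\in K$, at most $45N_v$ indices are near an open node $v$, by Property 4(c).

A node $w$ is *watched* if it has an open parent or level 0. Its *guard* $\pi(w)$ is such a parent, or the root, respectively. In both cases $N_{\pi(w)}\le16N_w$ and $h_{\pi(w)}\le2h_w$. By Property 4(a), unwatched nodes have $u_w\ge9$ and are closed.

Let $\rho_i$ be the least width of an open node that $i$ is near. Put $I_i=[\tilde z_i-Rc\rho_i,\tilde z_i+Rc\rho_i]$, so that $z_i\in I_i$.

**Property 6.** If $v$ is open and $I_i$ meets its core $[t_v-2.5h_v,t_v+2.5h_v]$, then $i$ is near $v$. If $w$ is watched and $I_i$ meets $W_w$, then $i$ is near $\pi(w)$.

*Proof.* Take a chain of open nodes $v_0,\dots,v_\ell=v$, each a parent of the next. Their cores are nested, so $I_i$ meets all of them. Every index is near the root, so $\rho_i\le h_0$. If $\rho_i\le2h_{v_j}$, then $|\tilde z_i-t_{v_j}|\le(2.5+2Rc)h_{v_j}\le3h_{v_j}$. So $i$ is near $v_j$ and $\rho_i\le h_{v_j}$, and induction proves the first claim.

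The second claim follows because a child's window lies in its parent's core. At level 0 it is trivial. ∎

In particular, $I_i$ meets the windows of only $O(L)$ open nodes. Define the linearized slack and its slope by
$$\tilde s_w(\theta)=\sigma+\sum_kH_w(\mu_k)-\sum_i\big[H_w(\tilde z_i)+H_w'(\tilde z_i)(a_i^\top\theta-\tilde z_i)\big],\qquad g_w=\sum_iH_w'(\tilde z_i)a_i.$$
For watched $w$, Property 6 gives
$$\tilde s_w-s_w=\sum_{i\text{ near }\pi(w)}e_{w,i},\qquad 0\le e_{w,i}\le|z_i-\tilde z_i|\le2Rch_w, \tag{4}$$
where $e_{w,i}$ is the linearization error of term $i$. If at most $45N_{\pi(w)}$ indices are near $\pi(w)$, the sum is at most $N_wh_w/(4R)$. For $w$ of positive level, this argument needs (I1) and (I2) only at coarser levels, since $\rho_i$ can be defined from those levels alone.

We keep the indices in a balanced tree ordered by $\tilde z_i$, with subtree sums of $1,\tilde z_i,\tilde z_i^2,a_i$ and $\tilde z_ia_i$. We also keep prefix sums of $\mu_k$ and $\mu_k^2$ in sorted order. Changing an estimate, or computing $\tilde s_w$ or $g_w$, then costs $\tilde O(n)$. Open nodes are kept sorted within each level. The vectors $a_i/(c\rho_i)$, and $g_v/(cN_vh_v)$ for open $v$, are stored as in Lemma 1.

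To *refresh* an index is to set its estimate to the exact value at the point being moved to.

> **Algorithm 1: Move.** Input: a state of depth $r<R$ at $\theta\in K$, and $\theta'=\theta+\delta$ in the unit ball.
>
> 1. List the *heavy* indices, those with $|\delta_i|>c\rho_i$; the others are *light*. An open node $v$ is *touched* if $W_v$ meets $\mathrm{conv}\{\tilde z_i,z_i,z_i'\}$ for a heavy $i$. *Mark* the open nodes that are touched or have $|g_v^\top\delta|>cN_vh_v$.
> 2. Refresh the heavy indices.
> 3. For $\ell=1,\dots,L$, examine each level-$\ell$ child $w$ of a node that is marked or has changed status.
>    - If $w$ has no open parent, close it and go to the next node.
>    - Abort if more than $45N_{\pi(w)}$ indices are near $\pi(w)$.
>    - Put $\hat u=\tilde s_w(\theta')/(N_wh_w)$. Close $w$ if $\hat u>7+(r+\frac12)/R$, and open it if $\hat u<7-(r+\frac12)/R$.
>    - If $w$ is newly open, refresh all indices near it.
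> 4. Update the affected $\rho_i$ and $g_v$.

**Property 7.** Assume the searches behave as in Lemma 1. If Algorithm 1 does not abort, it returns a state of depth $r+1$ at $\theta'$. If $\theta'\in K$, it does not abort, and it costs $\tilde O(n(1+J(\theta,\theta')))$.

*Proof.* In the old state, let $v$ be open and untouched, and let $E_v$ be the set of light indices near $\pi(v)$. Then $|E_v|\le720N_v$, and $|\delta_i|\le2ch_v$ on $E_v$. We claim that, for $w=v$ or a child of $v$,
$$|s_w(\theta')-s_w(\theta)+g_v^\top\delta|\le\sum_{i\in E_v}|\delta_i|. \tag{5}$$
Index $i$ contributes $|H_w(z_i')-H_w(z_i)-H_v'(\tilde z_i)\delta_i|\le|\delta_i|$. The contribution is zero unless $\mathrm{conv}\{\tilde z_i,z_i,z_i'\}$ meets $W_v\supseteq W_w$. In that case $i$ is light, the hull lies in $I_i$, and $i\in E_v$ by Property 6. This proves (5).

*Correctness.* We use induction on the level. Refreshed indices satisfy (I2) trivially. An unrefreshed index near an open node is light, and that node was open before, so its error grows by at most $ch_v$. This proves (I2). At level 0, (I1) always holds.

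An examined node without an open parent has $u_w'\ge9$. For the other examined nodes, (4) gives $|\hat u-u_w'|\le1/(4R)$. Thus (I1) holds for examined nodes, and any change of status implies
$$|u_w-u_w'|\ge1/(4R). \tag{6}$$
The parents of an unexamined node $w$ keep their status. If none is open, then $u_w,u_w'\ge9$, and $w$ is correctly closed. Otherwise $w$ has an unmarked open parent $v$, and (5) gives
$$|u_w-u_w'|\le\frac{1441\,cN_vh_v}{N_wh_w}\le46112\,c\le\frac1R .$$
So (I1) holds for $w$. If $\theta'\in K$, Property 4(c) excludes an abort.

*Cost.* Let $\theta'\in K$. We bound each kind of work in units of $\tilde O(n)$.

1. **Index search.** Charge $i$ to the node that defines $\rho_i$. Property 5(b) gives $\sum_i\min\{1,(\delta_i/(c\rho_i))^2\}=\tilde O(J)$. This also bounds the number of heavy indices.

2. **Touched nodes.** For each heavy $i$, only $O(L)$ open windows meet $I_i$ or contain $z_i'$. Every other touched window lies between some $z_i$ and $z_i'$, and has $J_v\ge1/4$. So $\tilde O(J)$ nodes are touched. To list them, merge the hulls into disjoint intervals and search each level. Each interval meets only $O(1)$ windows per level without containing them.

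3. **Node search.** For untouched open $v$, combine (5), Cauchy–Schwarz and Property 5(a,b) to get
$$\min\Big\{1,\Big(\frac{g_v^\top\delta}{N_vh_v}\Big)^2\Big\}\le2\min\{1,(u_v-u_v')^2\}+1440\sum_{i\in E_v}\frac{\delta_i^2}{h_v^2}=O(J_v+J_{\pi(v)}).$$
Each node guards $O(1)$ nodes. So the sum in Lemma 1 and the number of marked nodes are $\tilde O(J)$.

4. **Changes of status.** Apply (6) and Property 5(a), with $\theta$ and $\theta'$ exchanged for newly open nodes. The total mass of the nodes that change status is $\tilde O(J)$. A node being closed had at most $45N_w$ indices near it. The indices near a node being opened are near its guard, so there are at most $720N_w$ of them. Hence $\tilde O(J)$ nodes are examined and $\tilde O(J)$ indices are refreshed.

5. **Updates.** The value $\rho_i$ changes only if $i$ was refreshed or was near a node now closed. The vector $g_v$ needs recomputing only if $v$ is newly open, is touched, or has a window meeting the old $I_i$ of a refreshed light index. These number $\tilde O(J)$. ∎

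**Property 8.** Given a state at $\theta$, one can decide whether $\theta\in K$ in time $\tilde O(n(1+N^{\rm fin}))$, where $N^{\rm fin}$ is the total mass of the open level-$L$ nodes. If $\theta\in K$, one can estimate $\psi(\theta)$ within $\alpha$, with probability $1-p$, in time $\tilde O(n)\,\mathrm{poly}(1/\alpha,\log(1/p))$.

*Proof.* By Property 4(b), we need only check the $\mu_k$ within $h_L$ of an open level-$L$ node $v$. There are at most $N_v$ of them for each $v$. Reject if more than $45N_v$ indices are near $v$. Otherwise make their estimates exact. By Property 6, every $\tilde z_i$ now lies on the same side of $\mu_k$ as $z_i$, so one range sum gives $s(\mu_k,\theta)$ exactly.

To estimate $\psi$, sample nodes with probabilities $N_w/Z$. Unwatched nodes contribute zero. For a watched node, estimate the sum in (4) by sampling its terms uniformly. After division by $N_wh_w$, each such estimate lies in $[0,1]$. Clip the estimate of $u_w$ at zero. Since $\varphi$ is bounded and Lipschitz on $[0,\infty)$, two applications of Hoeffding's inequality finish the proof. ∎

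## 4 Screening Rule in a Path-Following Algorithm

In this section, we choose dual iterates whose Jensen gaps have a small sum, and then recover a primal certificate.

### 4.1 Proposed Algorithms

Let $\hat\theta^*$ be the dual solution for $\hat\lambda$, and let $\Delta$ be the desired distance to it. Put
$$\eta=n^{-4},\qquad\tau_j=\eta^2(1+\eta)^j,\qquad F_j(\theta)=\frac{\tau_j}2\|\theta+y\|^2+\psi(\theta).$$
Let $M$ be least with $\tau_M\ge4/\Delta^2$. Put $R=\lceil\log_2M\rceil+2$ and $\kappa=\eta^2/(2\tau_M+1)$. Let $L$ be least with $h_L\le\kappa\sigma/(27d)$. With the parameters of Algorithm 3, $M=\tilde O(n^4)$ and $R,L=\tilde O(1)$.

Write $j^-$ for $j$ with its lowest nonzero binary digit cleared. All changes to the state are logged, so that they can be undone at the same cost.

> **Algorithm 2: Path following.**
>
> 1. Start at $\theta_0=0$ with exact estimates, and open the nodes with $u_v\le7$.
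> 2. For $j=1,\dots,M$:
>    - Use Lemma 2 to find $\theta_j\in K$ with $F_j(\theta_j)\le\min_KF_j+\eta^2$. Each oracle call moves from the state at $\theta_{j-1}$, applies Property 8, and is then undone.
>    - Undo moves back to the state at $\theta_{j^-}$, and move from there to $\theta_j$.

The oracle is specified in the proof of Property 10. The depth of the state at $\theta_j$ is the number of ones in the binary expansion of $j$, which is less than $R$.

> **Algorithm 3: Certified screening.** Input: $\varepsilon\in(0,1)$.
>
> 1. Put $\sigma=\varepsilon\lambda_1/(16d^2)$ and $\Delta=\sigma^2/(480d^4)$. Draw $\hat\lambda$ as in Property 3(a).
> 2. Run Algorithm 2 for $\hat\lambda$.
> 3. Solve (3) for $\hat\lambda$ and $\theta_M$ to accuracy $\varepsilon/4$. Put $\beta=\sum_k\beta^k$ and $\theta=\theta_M/(1+\varepsilon/8)$.
> 4. For the original weights $\lambda$, verify that $\theta$ is feasible, $\|\theta\|\le1$ and $G\le\varepsilon$. If so, apply test (2).
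>
> Restart if the verification fails or the attempt exceeds its time bound.

### 4.2 Theoretical Analysis

We first bound the Jensen gaps along the path, then the running time, and finally the screening ability.

Call a point of $K$ *$E$-optimal* for $F_j$ if its value is within $E$ of $\min_KF_j$. Since $F_j-\psi$ is convex,
$$\text{the Jensen gap of }\psi\text{ at an }E\text{-optimal and an }E'\text{-optimal point is at most }E+E'. \tag{7}$$
The point $\theta_0=0$ minimizes the even convex function $\psi$, so it is $\eta^2$-optimal for $F_0$.

**Property 9.** If $\theta_{j-1}$ is $\eta^2$-optimal for $F_{j-1}$, it is $12\eta^2$-optimal for $F_j$. If every $\theta_j$ is $\eta^2$-optimal for $F_j$, then $\sum_jJ(\theta_{j^-},\theta_j)=\tilde O(d)$.

*Proof.* Let $\theta^\circ$ minimize $F_j$ on $K$, and put $E=F_j(\theta_{j-1})-F_j(\theta^\circ)$. Let $\psi_1,\psi_2\in[0,1]$ be the values of $\psi$ at these two points. By (7) and convexity of $\sqrt\psi$,
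$$E\ge\tfrac12(\sqrt{\psi_1}-\sqrt{\psi_2})^2\ge\tfrac18(\psi_1-\psi_2)^2.$$
Since $F_j=(1+\eta)F_{j-1}-\eta\psi$, we get $E\le2\eta^2+\eta\sqrt{8E}\le6\eta^2+E/2$. This is the first claim.

For $i<j$, put $a=\tau_i/\tau_j$, so that $F_i=aF_j+(1-a)\psi$. By (7), the Jensen gap of $\psi$ at $\theta_i,\theta_j$ is at most
$$2\eta^2+F_i(\theta_j)-F_i(\theta_i)\le3\eta^2+(1-a)\big(\psi(\theta_j)-\psi(\theta_i)\big).$$
Sum this over consecutive multiples $i,j$ of a fixed power of two. Then $a$ is constant and the sum telescopes to at most $3\eta^2M+1=\tilde O(1)$. Every pair $(j^-,j)$ occurs in one of $O(\log M)$ such sums, and Jensen gaps are nonnegative. Multiplying by $81Z$ gives the second claim. ∎

**Property 10.** With probability at least $0.9$, Algorithm 2 returns $\theta_M\in K$ with $\|\theta_M-\hat\theta^*\|\le\Delta$ in time $\tilde O(nd+n^{O(1)})$.

*Proof.* *The convex set.* At step $j$, estimate $F_j(\theta_{j-1})$ within $\eta^2$ by a number $\hat F$, and put $f=(F_j-\hat F)/\eta^2$. Then $f(\theta_{j-1})\le1$ and $\min_Kf\ge-13$. Let
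$$B=\{(\theta,\chi):\theta\in K,\ f(\theta)\le\chi\le4\}.$$
Since $0\le F_j\le2\tau_M+1$ on $K$, convexity gives
$$f((1-\kappa)\theta+\kappa\theta')\le f(\theta)+1\qquad(\theta,\theta'\in K). \tag{8}$$
The set $K$ contains the ball of radius $\sigma/d$ about zero. So $B$ lies between the balls of radii $\kappa\sigma/d$ and $20$ about $o=((1-\kappa)\theta_{j-1},3)$. We take $o$ as the origin in Lemma 2, with $p=1/(100M)$. Minimizing $\chi$ up to $1$ yields $\theta_j$.

*The oracle.* Reject $(\theta,\chi)$ if $\|\theta\|>1$, if $\chi>4$, if the move to $\theta$ aborts, or if $\theta\notin K$. Otherwise estimate $f(\theta)$ within $\alpha$, and accept if the estimate is at most $\chi$. The convex function $f(\theta)-\chi$ is at most $-1$ at $o$. Hence the oracle accepts on $o+(1-\alpha)(B-o)$ and rejects outside $o+(1+\alpha)(B-o)$. Each estimate costs $\tilde O(n^{O(1)})$.

*Cost of a call.* A query can be accepted only if $\theta\in K$ and $f(\theta)\le5$. Such a $\theta$ is $18\eta^2$-optimal for $F_j$, so $J(\theta_{j-1},\theta)=\tilde O(d\eta^2)$ by (7).

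By (7) and (8), also $J(\theta,(1-\kappa)\theta)=\tilde O(d\eta^2)$. Concavity gives $s(t,(1-\kappa)\theta)\ge\kappa\sigma$, so all level-$L$ nodes have $u_v\ge9$ at $(1-\kappa)\theta$. Open nodes have $u_v\le8$ at $\theta$. Property 5(a) therefore gives $N^{\rm fin}=\tilde O(d\eta^2)$.

For such a query, the move and the feasibility check cost $\tilde O(n+nd\eta^2)$. We impose this as a time limit on every query, and reject when it is exceeded. When the estimates are accurate, this changes no answer.

*Randomness.* Consider an ideal run with exact searches, no time limits and fresh samples for each estimate. It is independent of the signs in Lemma 1. By Lemma 2, Markov's inequality and a union bound, with probability at least $0.95$ all its estimates and optimizations succeed within $M\cdot\tilde O(n^4)=\tilde O(n^8)$ oracle calls and $\tilde O(n^{O(1)})$ operations in Lemma 2. Apply Lemma 1 to its sequence of operations, with failure probability $0.05$. When both events hold, the real run has the same answers and iterates.

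*Total cost.* Initialization costs $\tilde O(nd)$, as there are $O(dL)$ nodes. The moves between iterates cost $\tilde O(nM+nd)$, by Properties 7 and 9. The oracle calls cost
$$\tilde O\big(n^8(nd\eta^2+n^{O(1)})\big)=\tilde O(nd+n^{O(1)}).$$
Finally, $0\le\psi\le1$ gives $\tau_M(D(\hat\theta^*)-D(\theta_M))\le2$. Strong concavity yields $\|\theta_M-\hat\theta^*\|^2\le4/\tau_M\le\Delta^2$. ∎

**Theorem 1.** Let the OWL weights be arbitrary.

(a) For every $X$, $y$ and $\varepsilon\in(0,1)$, Algorithm 3 returns a feasible pair with $G\le\varepsilon$ in expected time $\tilde O(nd+n^{O(1)})$. It never discards an active variable.

(b) Run it with $\varepsilon=2^{-2},2^{-4},2^{-8},\dots$. For every $\gamma\in(0,1]$, all variables of margin at least $\gamma$ are discarded within total expected time
$$\big(nd+n^{O(1)}\big)\,\mathrm{polylog}\frac{nd^2}{\gamma\lambda_1}.$$
For every $X$ and almost every $y$, these are all the inactive variables once $\gamma$ is their least margin.

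(c) Let $X$ be random as in Property 3(b). With probability at least $1-p$ over $X$, the following holds for every $y$ in the unit ball. In the time of part (b), with $p/A$ in place of $\gamma$, we obtain a convex quadratic program with $O(n^2)$ variables and constraints whose solutions give exactly the minimizers of $P$. No margin is assumed.

*Proof.* (a) The perturbed weights satisfy the assumptions of Section 3.2. With probability at least $0.8$, the conclusions of Properties 3(a) and 10 both hold. Then (3) has fewer than $2n$ variables, and its only constraints are $m_k\ge0$. Its optimal value is at most $1/2$, so we may add $m_k\le1/\lambda_1$. The ellipsoid method solves it to accuracy $\varepsilon/4$ in time $\tilde O(n^{O(1)})$.

Since $\lambda\le\hat\lambda$, Property 2 gives $P(\beta)\le D(\hat\theta^*)+\varepsilon/4$. Also $\hat\Lambda_k\le\Lambda_k+2d^2\sigma\le(1+\varepsilon/8)\Lambda_k$, so $\theta$ is feasible for $\lambda$. The function $D$ is 2-Lipschitz on the unit ball, so
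$$G\le\varepsilon/4+2(\Delta+\varepsilon/8)\le\varepsilon.$$
The expected number of attempts is therefore constant. Safety follows from the deterministic verification and Property 1.

(b) The first $\varepsilon$ in the sequence with $2d\sqrt{2\varepsilon}<\gamma$ has $\log(1/\varepsilon)=O(\log(2d/\gamma))$. Apply (a) and Property 1.

(c) Take $\Delta=p/(480d^6A'^2)$ and apply (a) with $\varepsilon=\Delta^2/2$. This certifies $\|\theta-\theta^*\|\le\Delta$. Now form (3) for the original weights, and apply Properties 2 and 3(b). ∎

In part (c), each $\beta_j$ is one of $O(n^2)$ linear forms in the variables of (3). Optimizing these forms over its polyhedral solution set identifies every inactive variable, including those of margin zero. The exact solution of these small programs is not counted in the stated time.

**Remark 2.** The term $nd$ is necessary. Take $X=0$, $y=n^{-1/2}(1,\dots,1)$ and all weights equal to $1/(2\sqrt n)$. Every margin is $1/(2\sqrt n)$. Changing any one entry of $X$ to $1$ makes its variable active. A safe algorithm must therefore read all $nd$ entries before discarding all variables.

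## 5 Conclusion

We replaced finite identification for OSCAR and OWL regression by a bound on the total work. The bound holds for all weights and designs, and it is optimal up to logarithms when $d$ exceeds a fixed power of $n$. For random designs, the same work gives an exact reduction without any margin. The result is theoretical: it assumes exact arithmetic, uses path following in place of proximal gradient steps, and has a large unoptimized exponent in $n^{O(1)}$. We report no experiments.
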